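\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}
\usepackage[left=2.1cm,right=2.1cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\SWr}{\widehat{\mathrm{SW}}_r}
\newcommand{\rmeas}{r_{\mathrm{meas}}}
\newcommand{\rsupp}{r_{\mathrm{supp}}}
\newcommand{\step}[2]{\par\medskip\noindent--- \textit{Step #1}: #2\par\smallskip}

\title{Reconstructing discrete measures when the random directions charge hyperplanes. Consequences for the Sliced Wasserstein distance in finite precision.}
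\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanguy, Flamary and Delon proved that a fixed measure with $n$ atoms in $\R^d$ is almost surely determined by $d+1$ random one-dimensional projections, if the law of the directions gives no mass to hyperplanes. No finitely supported law has this property. We allow each hyperplane to have mass up to $\eps$, and ask how many independent projections ensure uniqueness with probability $2/3$, for the worst law and the worst measure ($d,n\ge2$). If $n\eps\ge1$, no number does. If $n\eps\le1/2$, we show that the answer is of order $d+\log L$, where $L=\log(1/\eps)/\log(1/(n\eps))$, and that it is $(1+o(1))\log_2L$ as $L\to\infty$ in fixed dimension. For $\eps=1/(2n)$ and fixed $d$, this is $(1+o(1))\log_2\log n$, whereas recovering the support by intersecting the projected supports takes order $\log n$ projections. For uniform integer directions with entries bounded by $n^a$, in fixed dimension, a number of projections independent of $n$ suffices if and only if $a>1-1/d$.
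\end{abstract}

\section{Introduction}

How random must a few projections be in order to determine a point cloud? Let $d\ge2$, let $Z\subset\R^d$ have $n\ge2$ points, and let $\gamma_Z$ be a probability measure with support $Z$. For unit vectors $\theta_1,\theta_2,\dots$, write $P_\theta x=\theta\cdot x$ and consider the solutions of the reconstruction problem
\begin{equation}\tag{RP}\label{RP}
\Sol_r=\left\{\gamma\in\mathcal P(\R^d)\ \middle|\ P_{\theta_i}\#\gamma=P_{\theta_i}\#\gamma_Z\text{ for }1\le i\le r\right\}.
\end{equation}
Each solution is carried by $S_r=\bigcap_{i\le r}(Z+\theta_i^\perp)$. We call the points of $S_r\setminus Z$ \emph{ghosts}. Tanguy, Flamary and Delon~\cite{TFD} showed that if the $\theta_i$ are independent and give no mass to hyperplanes, then $d+1$ of them almost surely leave no ghost and give $\Sol_{d+1}=\{\gamma_Z\}$, whatever the value of $n$.

Their hypothesis excludes directions stored with finitely many digits, or drawn among the finitely many angles of an imaging device. We study how far it can be relaxed, by assuming only that each hyperplane has mass at most $\eps>0$. Two parameters govern the answer:
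\[
\lambda=n\eps,\qquad\text{and, when }\lambda<1,\qquad L=\frac{\log(1/\eps)}{\log(1/\lambda)}>1 .
\]
Thus $\lambda^L=\eps$. If $n=\eps^{-\beta}$ with $\beta<1$, then $L=1/(1-\beta)$. If $\eps=1/(2n)$, then $L=\log_2(2n)$.

Most earlier work asks for directions which serve all $n$-point measures at once. R\'enyi~\cite{Renyi} and Heppes~\cite{Heppes} showed that $n+1$ distinct directions suffice in the plane. Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n}~\cite{MPS} showed that $r$ generic planar directions distinguish all sets of up to $2^{cr/\log r}$ points. In $\R^d$, any $n(d-1)+1$ directions in general position distinguish all $n$-point clouds, and at least order $d\log n$ are needed~\cite{Dym}; see also~\cite{Lester}. For a fixed target, Tachella, Chen and Davies~\cite{Tachella} recover sets of small box-counting dimension from Lebesgue-almost every family of sufficiently many linear maps. Like~\cite{TFD}, they proceed by excluding ghosts.

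We know of no earlier treatment of laws which charge hyperplanes, but the proof in~\cite{TFD} does give a bound for them. The first $d$ directions form a basis with probability at least $1-d\eps$. They then leave at most $n^d$ ghosts, and each ghost survives a new direction with probability at most $\lambda$. The failure probability is thus at most $d\eps+n^d\lambda^{r-d}=d\eps+\lambda^{r-dL}$, a bound which is useful only for $r>dL$.

We show that $dL$ can be replaced by $\log_2L+O(d)$, and that the term $\log_2L$ is necessary, including its leading constant. Let $\rmeas(n,d,\eps)$ be the least $r$ such that, for every law as above and every $\gamma_Z$, $r$ independent directions give $\Sol_r=\{\gamma_Z\}$ with probability at least $2/3$. Define $\rsupp(n,d,\eps)$ in the same way from the event $S_r=Z$. For $\lambda$ bounded away from $1$ from below, Theorem~\ref{thm:main} gives
\[
\max\big\{d+1,\ \log_2L-O(\log\log\log(L+16))-O(1)\big\}\le\rmeas\le\log_2L+O(d),
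\qquad \rsupp=\Theta(d+L).
\]
In fixed dimension, the independence from $n$ found in~\cite{TFD} therefore persists when $\eps\le n^{-1-c}$ for a fixed $c>0$. It is lost at $\eps=1/(2n)$, but only at the rate $\log_2\log n$. In that case, any argument which excludes all ghosts needs exponentially more projections than the problem itself. When $n=\eps^{-\beta}$ in the plane, our necessary and sufficient conditions differ only by a shift of $r$ by one.

The proofs borrow several known ideas. We count the points which are likely to be ghosts by the cell decomposition method of incidence geometry~\cite{CEGSW}, and by the crossing distance of Chazelle and Welzl~\cite{CW} when constants uniform in $d$ are needed. Each further direction then squares a suitably normalized number of unresolved points, as in multilevel hashing~\cite{BK}. For the lower bound, we place translates of the classical switching configurations of tomography~\cite{Lorentz} inside a sparse universal set, in the sense of Alon, Bukh and Sudakov~\cite{ABS}. These configurations double in size with each direction, which matches the squaring.

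\section{The Reconstruction Problem when Hyperplanes have Small Mass}

We work under the following hypothesis, with $0<\eps<1$. Logarithms without a subscript are natural, and $C_d$ denotes constants depending only on $d$.

\begin{assumption}[$\mathcal A_\eps$]
The directions $\theta,\theta_1,\theta_2,\dots$ are i.i.d.\ on the unit sphere of $\R^d$, and $\P(\theta\cdot v=0)\le\eps$ for every $v\ne0$.
\end{assumption}

\subsection{Counting the likely ghosts}

For $x\notin Z$, set $p(x)=\P(\theta\cdot x\in\theta\cdot Z)$. A union bound gives $p(x)\le\lambda$. We want to bound the size of
\[
R(\delta)=\{x\notin Z\mid p(x)\ge\delta\}.
\]
We use two published results.

\smallskip\noindent\emph{Cuttings} (\cite{CF}, and~\cite{Mat} for weights). Consider finitely many affine hyperplanes of $\R^d$ with nonnegative weights of total $w$, and let $t\ge1$. Then $\R^d$ is covered by at most $C_dt^d$ relatively open convex cells, each crossed by hyperplanes of total weight at most $w/t$. Here a hyperplane \emph{crosses} a cell if it meets it without containing it. (The cells are the faces of all dimensions of the simplices of a $1/t$-cutting. A hyperplane which crosses a face meets the interior of the simplex.)

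\smallskip\noindent\emph{Packing} (Haussler~\cite{Haussler}). In a probability space, consider a class of events of VC-dimension at most $d$, and let $0<\tau\le1$. A subclass whose pairwise symmetric differences have probability at least $\tau$ has at most $e(d+1)(2e/\tau)^d$ members.

\begin{lemma}[Few points are likely ghosts]\label{lem:rich}
Assume $\mathcal A_\eps$ and $\lambda<1$.
\begin{enumerate}
\item If $2\eps\le\delta\le\lambda$, then $|R(\delta)|\le C_d\,\eps^{-1}\lambda^d\delta^{1-2d}$.
\item If $4\sqrt\eps\le\delta\le1$, then $|R(\delta)|\le\eps^{-1}(11/\delta)^{3d}$.
\end{enumerate}
\end{lemma}

For fixed $d$, $\delta$ and $\lambda$, both bounds are linear in $n$, to be compared with the $n^d$ candidates above. The first has the better exponent, and the second is explicit in $d$.

\begin{proof}
It suffices to bound the size of an arbitrary finite set $X\subset R(\delta)$. Define
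\[
\rho_\theta(x)=|\{z\in Z\mid\theta\cdot z\le\theta\cdot x\}|,\qquad
h_{\theta,j}=\{x\mid\theta\cdot x\in\theta\cdot Z,\ \rho_\theta(x)=j\}\quad(1\le j\le n).
\]
Distinct values in $\theta\cdot Z$ have distinct ranks, so $h_{\theta,j}$ is either empty or a hyperplane orthogonal to $\theta$. On the pairs $(\theta,j)$, let $\omega$ be the product of the law of $\theta$ with the counting measure. Its total mass is $n$. The sets $I_x=\{(\theta,j)\mid x\in h_{\theta,j}\}$ satisfy
\begin{equation}\label{eq:inc}
\omega(I_x)=p(x)\ge\delta,\qquad\omega(I_x\cap I_y)\le\eps\qquad(x,y\in X,\ x\neq y).
\end{equation}

\step{1}{A second moment bound}
Let $Y\subset X$, and let $\HH$ be a measurable set of pairs. We claim that
\begin{equation}\label{eq:second}
\omega(\HH)\le\frac{\delta^2}{8\eps}\quad\text{and}\quad\omega(I_x\cap\HH)\ge\frac\delta2\ \text{ for all }x\in Y
\qquad\Longrightarrow\qquad|Y|\le\frac{\delta}{2\eps}.
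\end{equation}
Indeed, let $J=\sum_{x\in Y}\one_{I_x}$ and $M=\int_\HH J\,\mathrm d\omega\ge\delta|Y|/2$. By the Cauchy--Schwarz inequality and~\eqref{eq:inc},
\[
M^2\le\omega(\HH)\int_\HH J^2\,\mathrm d\omega\le\frac{\delta^2}{8\eps}\big(M+\eps|Y|^2\big)\le\frac{\delta^2}{8\eps}M+\frac{M^2}2 .
\]
Hence $M\le\delta^2/(4\eps)$, which proves the claim.

\step{2}{Proof of (i)}
There are finitely many nonempty traces $h_{\theta,j}\cap X$. For each of them, choose one hyperplane having this trace as a representative, and give it the $\omega$-mass of the pairs having this trace. Take a cutting for these weighted hyperplanes, with $t=8\lambda/\delta^2\ge1$.

Fix a cell. Let $Y$ be its intersection with $X$, and let $\HH$ be the set of pairs whose representative crosses it. Then $\omega(\HH)\le n/t=\delta^2/(8\eps)$. Suppose that $|Y|\ge2$, and take distinct $x,y\in Y$. If a pair lies in $I_x\setminus\HH$, its representative contains the whole cell, so the pair lies in $I_y$. Thus $\omega(I_x\cap\HH)\ge\delta-\eps\ge\delta/2$, and~\eqref{eq:second} gives $|Y|\le\delta/(2\eps)$. This bound also holds when $|Y|\le1$. Summing over the cells gives (i).

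\step{3}{Proof of (ii)}
Draw $z$ uniformly in $Z$, independently of $\theta$, and consider the events $A_x=\{\theta\cdot z\le\theta\cdot x\}$. They form a class of VC-dimension at most $d$, because $d+1$ half-spaces of $\R^d$ cannot realize all $2^{d+1}$ membership patterns. Moreover
\[
\E|\rho_\theta(x)-\rho_\theta(y)|=n\,\P(A_x\triangle A_y).
\]
Take a maximal $\tau$-separated subset of $X$ for the pseudo-distance $\P(A_x\triangle A_y)$, with $\tau=\delta^3/64$. It splits $X$ into at most $e(d+1)(128e/\delta^3)^d\le(11/\delta)^{3d}$ parts, where we used $e(d+1)\le3^d$. Each part $Y$ has a center $c$ such that
\[
\E|\rho_\theta(x)-\rho_\theta(c)|\le n\tau\le\frac{\delta^3}{64\eps}\qquad(x\in Y).
\]
Let $\HH$ be the set of pairs with $|j-\rho_\theta(c)|\le\delta^2/(32\eps)$. Since $\delta^2\ge16\eps$, we have $\omega(\HH)\le1+\delta^2/(16\eps)\le\delta^2/(8\eps)$. Markov's inequality gives $\omega(I_x\setminus\HH)\le\delta/2$ for $x\in Y$. By~\eqref{eq:second}, $|Y|\le1/\eps$, and (ii) follows.
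\end{proof}

Under $\mathcal A_\eps$, two atoms may have the same projection. We therefore count the ghosts together with the atoms which are never seen alone:
\[
U_m=\{x\in\R^d\mid\theta_i\cdot x\in\theta_i\cdot(Z\setminus\{x\})\text{ for }1\le i\le m\}.
\]
Note that $U_m\setminus Z=S_m\setminus Z$. Let $G_s$ be the event that $\theta_1,\dots,\theta_s$ span $\R^d$. On this event, $|S_s|\le n^d$.

\begin{lemma}[Expected size of $U_m$]\label{lem:U}
Assume $\mathcal A_\eps$ and $\lambda<1$.
\begin{enumerate}
\item We have $\P(G_d^c)\le d\eps$ and $\eps\,\E\big[|U_{2d-1}|\one_{G_d}\big]\le C_d\,\lambda^d\log n$.
\item If $s\ge d$ and $m\ge6d$, then $\P(G_s^c)\le2^d\lambda^{s-d}$ and $\eps\,\E\big[|U_{s+m}|\one_{G_s}\big]\le3\cdot11^{3d}\lambda^{m-3d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $G_s$ fails, then at least $s-d+1$ of the first $s$ directions lie in the span of their predecessors, which is a proper subspace. Hence $\P(G_s^c)\le\binom{s}{d-1}\eps^{s-d+1}$. Since $\eps\le\lambda/2$, this gives both probability bounds. Also, each atom belongs to $U_m$ with probability at most $\lambda^m$, so $\eps\,\E|U_m\cap Z|\le\lambda^{m+1}$. It remains to count the ghosts.

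For (i), a fixed point $x\notin Z$ belongs to $U_{2d-1}$ with probability $p(x)^{2d-1}$. Split $R(2\eps)$ into at most $\log_2n$ classes of the form $\delta\le p(x)<2\delta$. By Lemma~\ref{lem:rich}(i), each class contributes at most $C_d\eps^{-1}\lambda^d$ to the expectation. For the points with $p(x)<2\eps$, condition on the first $d$ directions. On $G_d$, these points contribute at most $n^d(2\eps)^{d-1}=2^{d-1}\eps^{-1}\lambda^d$.

For (ii), condition on the first $s$ directions, assume $G_s$, and let $X=S_s\setminus Z$. For all $0<\delta\le1$,
\[
|X\cap R(\delta)|\le\eps^{-1}(11/\delta)^{3d}.
\]
This is Lemma~\ref{lem:rich}(ii) if $\delta\ge4\sqrt\eps$. Otherwise it follows from $|X|\le n^d\le\eps^{-d}\le(16/\delta^2)^d$. The expected number of points of $X$ surviving the next $m$ directions is
\[
\sum_{x\in X}p(x)^m=\int_0^\lambda m\delta^{m-1}|X\cap R(\delta)|\,\mathrm d\delta\le\eps^{-1}11^{3d}\frac{m}{m-3d}\lambda^{m-3d},
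\]
and $m/(m-3d)\le2$.
\end{proof}

\subsection{Shrinking the support of the error}

So far we have only used the supports of the projected measures. Their masses carry more information: in each direction, a point charged by $\gamma-\gamma_Z$ must have the same projection as another point charged by $\gamma-\gamma_Z$. As these points become rare, each of them becomes less likely to find a partner.

\begin{lemma}[Repeated squaring]\label{lem:square}
Assume $\mathcal A_\eps$. Let $s\le m$, $0<\eta<1$ and $a>0$ be such that $(m+1)\,\eps\,\E[|U_m|\one_{G_s}]\le a$. Let $j\ge0$ be an integer with
\[
(16a/\eta^2)^{2^j}\le\eps .
\]
Then, with probability at least $\P(G_s)-\eta$, we have $\Sol_{m+j}=\{\gamma_Z\}$ for every probability measure $\gamma_Z$ with support $Z$.
\end{lemma}

\begin{proof}
\step{1}{Nested sets which carry the error}
Off $G_s$, set $T_0=\varnothing$. On $G_s$, set
\[
T_0=U_m\cup\{z\in Z\setminus U_m\mid\theta_i\cdot z\in\theta_i\cdot U_m\text{ for }1\le i\le m\}.
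\]
For $z$ in the second set, there is an $i\le m$ such that no other atom has the projection $\theta_i\cdot z$, and there is a $u\in U_m$ with $\theta_i\cdot u=\theta_i\cdot z$. The pair $(i,u)$ determines $z$. Hence $|T_0|\le(m+1)|U_m|$ and $\eps\,\E|T_0|\le a$. Define inductively
\[
T_{k+1}=\{x\in T_k\mid\theta_{m+k+1}\cdot x\in\theta_{m+k+1}\cdot(T_k\setminus\{x\})\}.
\]
These sets do not depend on the weights of $\gamma_Z$.

Assume $G_s$, and let $\gamma\in\Sol_{m+j}$. The signed measure $\sigma=\gamma-\gamma_Z$ is carried by the finite set $S_m$, is negative only on $Z$, and has total mass zero on every hyperplane $x+\theta_i^\perp$ with $i\le m+j$. If $\sigma(\{x\})>0$, each of these hyperplanes through $x$ contains a point of negative mass, so $x\in U_m$. If $\sigma(\{x\})<0$, each of them contains a point of positive mass, so $x\in T_0$. Thus $T_0$ carries $\sigma$. If $T_k$ carries $\sigma$ and $k<j$, a point of $T_k$ which is alone on its hyperplane in direction $\theta_{m+k+1}$ has zero mass. By induction, $T_j$ carries $\sigma$.

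\step{2}{The last set is empty}
The direction $\theta_{m+k+1}$ is independent of $T_k$. Summing over pairs of points gives
\[
\E\big[\eps|T_{k+1}|\ \big|\ \theta_1,\dots,\theta_{m+k}\big]\le(\eps|T_k|)^2 .
\]
Put $q=16a/\eta^2$ and $b_k=\eta\,2^{-k-3}q^{2^k}$. Applying Markov's inequality at the first index where $\eps|T_k|>b_k$, we obtain
\[
\P\big(\exists k,\ \eps|T_k|>b_k\big)\le\frac a{b_0}+\sum_{k\ge0}\frac{b_k^2}{b_{k+1}}=\frac\eta2+\sum_{k\ge0}\frac{\eta}{2^{k+2}}=\eta .
\]
Outside this event, $\eps|T_j|\le b_j<\eps$. Hence $T_j=\varnothing$ and $\sigma=0$.
\end{proof}

\subsection{Sufficient conditions for uniqueness}

Our first condition is uniform in the dimension.

\begin{theorem}[Uniqueness from $\log_2L+O(d)$ projections]\label{thm:upper}
For each $\lambda_0\in(0,1)$ there is a constant $C$, depending only on $\lambda_0$, with the following property. Assume $\mathcal A_\eps$, fix an $n$-point set $Z$ with $n\eps\le\lambda_0$, and let $0<\eta<1$.
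\begin{enumerate}
\item If $r\ge\log_2L+C(d+\log(1/\eta))$, then with probability at least $1-\eta$ we have $\Sol_r=\{\gamma_Z\}$ for every $\gamma_Z$ with support $Z$.
\item If $r\ge L+C(d+\log(1/\eta))$, then $S_r=Z$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=\lceil C_1(d+\log(1/\eta))\rceil$. If $C_1\ge6$ is large enough in terms of $\lambda_0$, then
\[
2^d\lambda_0^{m-d}\le\eta/2\qquad\text{and}\qquad3(2m+1)11^{3d}\lambda_0^{m-3d-1}\le\eta^2/64 .
\]
By Lemma~\ref{lem:U}(ii), $\P(G_m^c)\le\eta/2$ and $(2m+1)\eps\,\E[|U_{2m}|\one_{G_m}]\le a:=\lambda\eta^2/64$. Apply Lemma~\ref{lem:square} with $2m$ initial directions, error $\eta/2$ and $j=\lceil\log_2L\rceil$. Its condition reads $\lambda^{2^j}\le\eps$, which holds because $\lambda^L=\eps$. This proves (i).

For (ii), Lemma~\ref{lem:U}(ii) gives $\E[|U_{2m+\lceil L\rceil}|\one_{G_m}]\le3\cdot11^{3d}\lambda^{m-3d}\le\eta/2$. Hence $U_{2m+\lceil L\rceil}$ is empty with probability at least $1-\eta$.
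\end{proof}

When $d$ and $r$ are fixed, the bound obtained from cuttings gives a more precise condition.

\begin{theorem}[Uniqueness from a fixed number of projections]\label{thm:poly}
Fix $d\ge2$, $r\ge2d-1$ and
\[
0<\beta<1-\frac{2^{2d-1-r}}{d}.
\]
Assume $\mathcal A_\eps$ and $n\le\eps^{-\beta}$. As $\eps\to0$, the probability that $\Sol_r=\{\gamma_Z\}$ for every $\gamma_Z$ with support $Z$ tends to $1$, uniformly in $Z$ and in the law of the directions.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$. We have $\lambda\le\eps^{1-\beta}$. By Lemma~\ref{lem:U}(i), we may use Lemma~\ref{lem:square} with $s=d$, $m=2d-1$ and $a=C_d\,\eps^{d(1-\beta)}\log(1/\eps)$. For $j=r-2d+1$, the hypothesis says that $d(1-\beta)2^j>1$. Hence $(16a/\eta^2)^{2^j}\le\eps$ for small $\eps$, and the probability of success is at least $1-d\eps-\eta$.
\end{proof}

\subsection{Counter-examples}

We now build a single sparse set which defeats every $r$-tuple of available directions. The next lemma is a variant of the random construction of universal sets in~\cite{ABS}.

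\begin{lemma}[A sparse set containing many patterns]\label{lem:universal}
Let $V\subset\R^d$ have $N\ge1$ elements, and let $k\ge1$ be an integer. Let $\mathcal F$ be a family of at most $N^k$ nonempty sets of at most $k$ points each, and let $B$ be a finite set containing $V+F$ for all $F\in\mathcal F$. Then there is $Z\subset B$ with
\[
|Z|\le6|B|\left(\frac{\log(eN)}N\right)^{1/k}
\]
such that every $F\in\mathcal F$ has a translate $u+F\subset Z$ with $u\in V$.
\end{lemma}

\begin{proof}
Let $q=3(\log(eN)/N)^{1/k}$. If $q\ge1$, take $Z=B$. Otherwise, keep each point of $B$ independently with probability $q$. Two translates $u+F$ and $u'+F$ meet only if $u-u'\in F-F$. We can therefore select at least $N/k^2$ disjoint translates with $u\in V$. The probability that $Z$ contains none of them is at most $\exp(-q^kN/k^2)\le(eN)^{-k}$, since $3^k\ge k^3$. Thus some pattern is missing with probability at most $1/e$. Also $|Z|>2q|B|$ with probability at most $1/2$, and $1/e+1/2<1$.
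\end{proof}

\begin{lemma}[One set against all $r$-tuples]\label{lem:switch}
Let $V\subset\R^d\setminus\{0\}$ have $N\ge1$ elements, let $r\ge1$, and let $B$ be the set of sums of between $1$ and $r+1$ elements of $V$, with repetitions allowed. There is a set $Z_0$ with
\[
|Z_0|\le6|B|\left(\frac{\log(eN)}N\right)^{2^{1-r}}
\]
such that $\Sol_r$ is infinite whenever $Z\supset Z_0$ and each of $\theta_1,\dots,\theta_r$ is orthogonal to some element of $V$.
\end{lemma}

\begin{proof}
For $(v_1,\dots,v_r)\in V^r$, consider
\[
\sigma=(\delta_0-\delta_{v_1})*\dots*(\delta_0-\delta_{v_r}).
\]
This signed measure has total mass zero. It is nonzero, because its Fourier transform is a product of nonzero analytic functions. The support $F$ of its negative part consists of sums of an odd number of the $v_i$, so $1\le|F|\le k:=2^{r-1}$. There are at most $N^r\le N^k$ such sets $F$. Let $Z_0$ be the set given for this family by Lemma~\ref{lem:universal}.

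Given the directions, choose $v_i\in V$ orthogonal to $\theta_i$, and then $u$ with $u+F\subset Z_0$. The map $P_{\theta_i}$ sends the $i$-th factor of $\sigma$ to zero, so $P_{\theta_i}\#(\delta_u*\sigma)=0$. For all small $t>0$, the measure $\gamma_Z+t\,\delta_u*\sigma$ is nonnegative, and therefore belongs to $\Sol_r$.
\end{proof}

\begin{theorem}[Failure of uniqueness]\label{thm:lower}
Let $d,n\ge2$, $r\ge1$ and $\kappa=\eps\log(e/\eps)$. In each case below, there are a law satisfying $\mathcal A_\eps$ and an $n$-point set $Z$ for which the conclusion holds almost surely, for every $\gamma_Z$ with support $Z$.
\begin{enumerate}
\item If $n\eps\ge12(r+1)^2\kappa^{2^{1-r}}$, then $\Sol_r$ is infinite.
\item If $n\eps\ge24\,\kappa^{1/r}$, then $S_r\ne Z$.
\item If $n\eps\ge1$, then $\Sol_m$ is infinite and $S_m\neq Z$ for all $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a set $V$ of $N$ pairwise non-parallel vectors, draw $v$ uniformly in $V$, then $\theta$ uniformly on the unit sphere of $v^\perp$. If $w$ is not parallel to $v$, then $\theta\cdot w\ne0$ almost surely. This law therefore satisfies $\mathcal A_\eps$ as soon as $N\ge1/\eps$.

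For (i) and (ii), take $N=\lceil1/\eps\rceil\le2/\eps$ and
\[
V=\{(t,1,0,\dots,0)\mid t=1,\dots,N\}.
\]
The function $\log(ex)/x$ decreases on $[1,\infty)$, so $\log(eN)/N\le\kappa$. In Lemma~\ref{lem:switch} we have $|B|\le(r+1)^2N$, so $|Z_0|\le n$ under the hypothesis of (i). Adding arbitrary points to $Z_0$ proves (i).

For (ii), apply Lemma~\ref{lem:universal} with $k=r$, the patterns $\{v_1,\dots,v_r\}\subset V$, and $B=V+V$. The set $B$ has at most $2N$ points and is disjoint from $V$. We obtain at most $n$ points, which we complete to an $n$-point set $Z$ disjoint from $V$. Given $v_i\perp\theta_i$, there is a $u\in V$ such that $u+v_i\in Z$ for every $i\le r$. Then $u$ is a ghost.

Part (iii) is the classical regular polygon example, also used in~\cite{TFD}. Let $Z$ consist of every other vertex of a regular $2n$-gon, let $Z'$ consist of the remaining vertices, and let $V$ contain one vector for each of the $n$ edge directions. Reflection in the perpendicular bisector of an edge exchanges $Z$ and $Z'$ and moves points parallel to that edge. Hence $\gamma_Z+t\sum_{z\in Z'}\delta_z-t\sum_{z\in Z}\delta_z$ is a solution for all small $t>0$.
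\end{proof}

\subsection{The optimal number of projections}

We can now compare the upper and lower bounds.

\begin{theorem}[Worst-case number of projections]\label{thm:main}
Let $d,n\ge2$. If $n\eps\ge1$, then $\rmeas=\rsupp=\infty$. If $n\eps\le\lambda_0<1$, then
\[
\max\{d+1,\ \log_2L-\Delta\}\le\rmeas(n,d,\eps)\le\log_2L+Cd,
\qquad
\Delta=\log_2\left(1+\frac{\log\big(24(1+\log_2L)^2\big)}{\log(1/\lambda)}\right),
\]
and
\[
c\,(d+L)\le\rsupp(n,d,\eps)\le L+Cd,
\]
where $c,C>0$ depend only on $\lambda_0$. In this range, $\rmeas=\Theta(d+\log L)$, and $\rmeas=(1+o(1))\log_2L$ as $L\to\infty$ with $d$ fixed.
\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{thm:lower}(iii), and the upper bounds are Theorem~\ref{thm:upper} with $\eta=1/3$. The uniform law on the sphere satisfies $\mathcal A_\eps$. For this law, $d$ directions almost surely leave $n^d$ points in $S_d$ and infinitely many solutions \cite[Theorems 3 and 4]{TFD}. Both numbers are thus at least $d+1$.

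For the other lower bounds we use $\kappa\le2\sqrt\eps$. The hypothesis of Theorem~\ref{thm:lower}(i) holds if $24(r+1)^2\eps^{2^{-r}}\le\lambda$, that is, if
\[
2^r\left(1+\frac{\log(24(r+1)^2)}{\log(1/\lambda)}\right)\le L .
\]
This is true for every integer $1\le r\le\log_2L-\Delta$. Similarly, the hypothesis of Theorem~\ref{thm:lower}(ii) holds if $48\,\eps^{1/(2r)}\le\lambda$, and hence if $2r\,(1+\log48/\log(1/\lambda_0))\le L$. Finally, $\Delta=O(\log\log\log L)$ as $L\to\infty$.
\end{proof}

Three consequences are worth recording.

\smallskip\noindent\emph{Polynomially small $\eps$.} Fix $d$ and $r$, and let $n=\lfloor\eps^{-\beta}\rfloor$ with $\eps\to0$. Theorem~\ref{thm:lower}(i) provides counter-examples when $\beta>1-2^{1-r}$. In the plane, for $r\ge3$, Theorem~\ref{thm:poly} gives uniqueness when $\beta<1-2^{2-r}$. These thresholds differ by a shift of $r$ by one. By contrast, ghosts may remain as soon as $\beta>1-1/r$.

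\smallskip\noindent\emph{Choosing directions from a list.} Given any $2n$ pairwise non-parallel directions in the plane and any measure with $n$ atoms, some $\log_2\log n+O(1)$ of these directions determine the measure. For the directions orthogonal to $(t,1)$, $1\le t\le2n$, and a suitable measure, $(1-o(1))\log_2\log n$ are needed. Since Lemma~\ref{lem:switch} covers all tuples, this remains true if the directions are chosen with full knowledge of the measure.

\smallskip\noindent\emph{Maps of higher rank.} Theorems~\ref{thm:upper} and~\ref{thm:poly} hold for i.i.d.\ nonzero linear maps $P_i$ such that $\P(P_iv=0)\le\eps$ for all $v\ne0$. To see this, apply them to the normalized vectors $P_i^Tg_i$, where the $g_i$ are independent standard Gaussian vectors. Within this class of laws, Theorem~\ref{thm:lower} holds for every prescribed rank between $1$ and $d-1$: project onto a uniformly random subspace of $v^\perp$ of that dimension.

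\section{Consequence for the Sliced Wasserstein Distance in Finite Precision}

For probability measures with finite second moments, the empirical Sliced Wasserstein distance is defined by
\[
\SWr^2(\gamma,\gamma_Z)=\frac1r\sum_{i=1}^r\mathrm W_2^2(P_{\theta_i}\#\gamma,P_{\theta_i}\#\gamma_Z).
\]
It vanishes exactly on the set~\eqref{RP}. We model directions stored in fixed-point arithmetic by
\[
\theta_i=u_i/|u_i|,\qquad u_i\in Q_H:=\{-H,\dots,H\}^d\setminus\{0\}.
\]
The atoms of $\gamma_Z$ remain arbitrary. The uniform law on $Q_H$ gives mass of order $1/H$ to the coordinate hyperplanes. We show that it nevertheless obeys the bounds of the previous section with the smaller value $\eps=H^{-d/(d-1)}$, in both directions. In particular, the counter-examples do not require a contrived law.

\begin{theorem}[Separation with integer directions]\label{thm:integer}
Fix $d\ge2$, $r\ge1$ and $\beta>0$, and let $n=\lfloor H^{\beta d/(d-1)}\rfloor$ with $H\to\infty$.
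\begin{enumerate}
\item Suppose that $r\ge2d-1$ and $\beta<1-2^{2d-1-r}/d$, and draw the $u_i$ independently and uniformly in $Q_H$. Uniformly over the measures $\gamma_Z$ with $n$ atoms, the probability that $\gamma_Z$ is the only zero of $\SWr(\cdot,\gamma_Z)$ tends to $1$.
\item Suppose that $\beta>1-2^{1-r}$. For large $H$, there is a uniform measure $\gamma_Z$ on $n$ points such that $\SWr(\cdot,\gamma_Z)$ has infinitely many zeros for every choice of $u_1,\dots,u_r\in Q_H$.
\end{enumerate}
\end{theorem}

The idea is that every $u\in Q_H$ is orthogonal to a nonzero integer vector of length $O(H^{1/(d-1)})$, while few are orthogonal to a much shorter one.

\begin{proof}
\step{1}{Proof of (i)}
Let $u$ be uniform in $Q_H$, and consider a linear hyperplane. If its points in $Q_H$ do not span it, there are at most $(2H+1)^{d-2}$ of them, so its mass is at most $C_dH^{-2}$. Otherwise, it equals $v^\perp$ for a primitive vector $v\in\mathbb Z^d$, and the lattice $\mathbb Z^d\cap v^\perp$ has determinant $|v|$. By Blichfeldt's inequality~\cite{Blichfeldt}, an $m$-dimensional convex body $K$ whose points in a lattice $\Lambda$ of rank $m$ affinely span $\R^m$ contains at most $(m+1)!\operatorname{vol}(K)/\det\Lambda$ of them. Applied to $[-H,H]^d\cap v^\perp$, this bounds the mass by $C_d/(H|v|)$.

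Let $h=H^{1/(d-1)}/\log H$, so that $1\le h\le H$ for large $H$. Let $A$ be the event that $u$ is orthogonal to a primitive integer vector of length at most $h$. The two bounds above give
\[
\P(A)\le\sum_{v\in\mathbb Z^d,\ 0<|v|\le h}\frac{C_d}{H|v|}\le\frac{C_d\,h^{d-1}}H\longrightarrow0 .
\]
They also show that, conditionally on $A^c$, the law of $u/|u|$ satisfies $\mathcal A_\eps$ with
\[
\eps=\frac{C_d}{Hh}=C_d\,H^{-d/(d-1)}\log H .
\]
Choose $\beta'$ with $\beta<\beta'<1-2^{2d-1-r}/d$. Then $n\le\eps^{-\beta'}$ for large $H$, and Theorem~\ref{thm:poly} applies to the conditioned directions. Removing the conditioning changes the probability of success by at most $r\,\P(A)$.

\step{2}{Proof of (ii)}
Now let $h=\lceil(dH)^{1/(d-1)}\rceil$ and $V=\{-h,\dots,h\}^d\setminus\{0\}$. For $u\in Q_H$, the map $x\mapsto u\cdot x$ takes at most $dHh+1<(h+1)^d$ values on $\{0,\dots,h\}^d$. By the pigeonhole principle, $u$ is orthogonal to some element of $V$. In Lemma~\ref{lem:switch}, both $N$ and $|B|$ are of order $H^{d/(d-1)}$, because $d$ and $r$ are fixed. Hence $|Z_0|\le N^{1-2^{1-r}+o(1)}\le n$ for large $H$. Complete $Z_0$ to $n$ points and take the uniform measure.
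\end{proof}

In fixed dimension, for uniform integer directions with $H=n^{a+o(1)}$ and $a>0$ fixed, a number of slices independent of $n$ thus separates every given $n$-point measure with high probability if and only if $a>1-1/d$. The critical precision is $(1-1/d)\log_2n$ bits per coordinate.

\section{Conclusion: Discussion on the Randomness of the Slices}

The guarantee of~\cite{TFD} degrades very slowly when the directions charge hyperplanes. As long as $n\eps\le1/2$, it is enough to use $O(d)+\log_2\log n$ slices. The second term is asymptotically necessary at $n\eps=1/2$, and all guarantees disappear at $n\eps=1$. Reaching this bound requires the masses of the projections, since their supports alone may still leave ghosts.

These results concern exact separation. The competitors built in Lemma~\ref{lem:switch} differ from $\gamma_Z$ on at most $2^r$ points, and we make no claim about stability under noise or about the optimization of $\SWr$.

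Several finer questions remain open. We have not determined the best constant in the term $O(d)$, the behavior as $n\eps$ tends to $1$, or whether the correction $\Delta$ is really present. In the plane, the critical exponent for $r\ge3$ projections is only located between $1-2^{2-r}$ and $1-2^{1-r}$. For $d\ge3$ and $d+1\le r\le2d-2$, we have no sufficient condition better than the union bound recalled in the introduction.

\end{document}
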